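\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator*{\plimsup}{p-lim\,sup}

\title{Simplifying the Proof of the Rate-Distortion-Perception Tradeoff
for Fixed-Length Coding of General Information Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matsumoto determined the least rate at which deterministic fixed-length
codes can compress a general finite-alphabet source under two constraints.
One bounds, in probability, a nonnegative distortion that vanishes on exact
reconstruction. The other bounds the variational distance between the source
and its reconstruction. We give a short proof of this theorem in its full
generality, without invoking any coding theorem. The converse part applies
one counting inequality twice. The direct part rests on the fact that at most
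one of several independent codewords is strictly nearest to the source.
\end{abstract}

\noindent\textbf{Keywords:} rate-distortion-perception tradeoff,
information spectrum, random coding

\noindent\textbf{Classification:} Fundamental theories for communications

\section{Introduction}
A decompressed image can be judged by how close it is to the original, and
also by whether it could pass for a natural image. Blau and Michaeli
\cite{blau} measured the second property by a distance between the
distributions of originals and reconstructions, and showed that the two
requirements conflict.

For closeness alone, the optimal compression rate of a general source was
found by Steinberg and Verd\'u \cite{sv}; see \cite[Theorem 5.4.1]{han}.
Matsumoto \cite{matsumoto} added a bound on the variational distance, and
showed that the optimal rate of deterministic fixed-length codes is then the
larger of two information spectral quantities. Nomura \cite{nomura} later
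gave bounds for a class of $f$-divergences, and \cite{survey} surveys the
subject.

The proof in \cite{matsumoto} is a reduction. It uses both halves of the
rate-distortion theorem \cite[Theorem 5.4.1]{han}, a converse for random
number generation \cite[Theorem 2.4.1]{han}, and a lossless coding lemma
\cite[Lemma 1.3.1]{han}. Most of the work lies in the direct half of the
first of these. The classical argument, which yields Shannon's bound
\cite[Theorem 1]{kv}, estimates the probability that all random codewords
miss a distortion ball of a fixed radius. Other approaches to the direct half
select a codeword from a Poisson process \cite{le,la}, or avoid random coding
\cite{ito}. Closest to this letter is the work of Elkayam and Feder
\cite{ef1,ef2}. They turn the rank of a codeword's distortion into a uniform
random variable, and deduce an exact integral formula for the average
distortion of a random code.

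This letter proves Matsumoto's theorem directly from the definitions. We
compare the nearest codeword with the output of the test channel, instead of
with a fixed radius. If that output were independent of the source, it would
beat $L$ random codewords with probability at most $1/(L+1)$, by symmetry.
One change of measure then finishes the distortion analysis, and the
probability of a distortion ball is never needed.

Our contribution is this short route; its ingredients are known. The bound
$1/(L+1)$ is the classical bound on the probability of a record in an
i.i.d.\ sequence, and is a coarse form of the uniformity of ranks in
\cite[Proposition 1]{ef1}. The change of measure is standard, and the
counting inequality is the one behind \cite[Lemma 1.3.2]{han}. The idea of
meeting the perception constraint by reproducing the most probable sequences
exactly is Matsumoto's.

Throughout, $\log$ and $\exp$ have a common base larger than $1$, and
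$\inf\emptyset=+\infty$.

\section{Preliminaries and the main theorem}
We work in the setting of \cite{matsumoto}. Fix a finite set $\mathcal{X}$.
A general information source $\mathbf{X}=\{X^n\}_{n=1}^\infty$ is any
sequence of random variables with $X^n\in\mathcal{X}^n$. For real random
variables $T_n$, put
\[
\plimsup_{n\to\infty}T_n
=\inf\Bigl\{\alpha \Bigm| \lim_{n\to\infty}\Pr[T_n>\alpha]=0\Bigr\}.
\]
If $\mathbf{Y}$ is a second source on the same alphabets, jointly distributed
with $\mathbf{X}$, put
\[
\rho_n=\frac{P_{X^nY^n}(X^n,Y^n)}{P_{X^n}(X^n)P_{Y^n}(Y^n)},\qquad
\overline{I}(\mathbf{X};\mathbf{Y})=\plimsup_{n\to\infty}\frac1n\log\rho_n.
\]
We also need the nonincreasing function
\[
F_{\mathbf{X}}(R)=\limsup_{n\to\infty}
\Pr\left[\frac1n\log\frac{1}{P_{X^n}(X^n)}\ge R\right].
\]
The variational distance is
$\sigma(P,Q)=\frac12\sum_x|P(x)-Q(x)|=\max_E\{P(E)-Q(E)\}$.
The last expression shows that $\sigma(P_U,P_V)\le\Pr[U\ne V]$ for jointly
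distributed $U$ and $V$.

A code consists of maps $f_n:\mathcal{X}^n\to\{1,\ldots,M_n\}$ and
$g_n:\{1,\ldots,M_n\}\to\mathcal{X}^n$, and its reconstruction is
$\hat X^n=g_n(f_n(X^n))$. Distortion is measured by functions
$\delta_n:\mathcal{X}^n\times\mathcal{X}^n\to[0,\infty)$ with
$\delta_n(x,x)=0$ for every $x$. They need not be additive, symmetric or
bounded uniformly in $n$.

\begin{definition}
We call $(R,D,S)$ achievable when some sequence of codes satisfies
\begin{align}
\limsup_{n\to\infty}\frac1n\log M_n&\le R,\label{eq:rate}\\
\plimsup_{n\to\infty}\frac1n\delta_n(X^n,\hat X^n)&\le D,\label{eq:dist}\\
\limsup_{n\to\infty}\sigma(P_{\hat X^n},P_{X^n})&\le S.\label{eq:perc}
\end{align}
For given $D$ and $S$, the infimum of such $R$ is written $R(D,S)$.
\end{definition}

\begin{theorem}[Matsumoto \cite{matsumoto}]\label{thm:main}
In the above setting, for all real $D$ and $S$,
\begin{equation}
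R(D,S)=\max\Bigl\{\inf_{\mathbf{Y}}\overline{I}(\mathbf{X};\mathbf{Y}),\
\inf\{R\mid F_{\mathbf{X}}(R)\le S\}\Bigr\},\label{eq:main}
\end{equation}
where $\mathbf{Y}$ ranges over the general sources with
\begin{equation}
\plimsup_{n\to\infty}\frac1n\delta_n(X^n,Y^n)\le D.\label{eq:test}
\end{equation}
\end{theorem}

\noindent\textbf{Proof:}
Denote the right side of Eq.~(\ref{eq:main}) by $R^*$. We write
$X,Y,\hat X,\delta$ for $X^n,Y^n,\hat X^n,\delta_n$, and in both parts of the
proof we put $K=\exp(nR)$.

\medskip
\emph{Converse part.}
Take codes achieving $(R_0,D,S)$ and any $R>R_0$, so that $M_n/K\to0$. Let
$C$ be the image of $g_n$. Every random variable $V$ on $\mathcal{X}^n$
satisfies
\begin{equation}
\Pr[P_V(V)\le 1/K]\le\Pr[V\notin C]+M_n/K,\label{eq:count}
\end{equation}
because each point of $C$ contributes at most $1/K$ to the left side.

Let $Y=\hat X$, which lies in $C$ and satisfies Eq.~(\ref{eq:test}). Since
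$\rho_n\le1/P_Y(Y)$, the choice $V=Y$ gives $\Pr[\rho_n>K]\to0$, and so
$\overline{I}(\mathbf{X};\mathbf{Y})\le R$. Since
\[
\Pr[X\notin C]=P_Y(C)-P_X(C)\le\sigma(P_Y,P_X),
\]
the choice $V=X$ gives $F_{\mathbf{X}}(R)\le S$. Thus $R^*\le R$ for every
$R>R_0$, which proves $R^*\le R(D,S)$.

\medskip
\emph{Direct part.}
Take any real $R>R^*$. Then $F_{\mathbf{X}}(R)\le S$, and some $\mathbf{Y}$
satisfying Eq.~(\ref{eq:test}) has $\eta_n=\Pr[\rho_n>K]\to0$. Splitting
according to whether $\rho_n>K$, we have
\begin{equation}
P_{XY}(B)\le\eta_n+K\,(P_X\times P_Y)(B)
\quad\text{for all }B\subseteq\mathcal{X}^n\times\mathcal{X}^n.
\label{eq:change}
\end{equation}
In particular $1\le\eta_n+K$ for all $n$, so $R\ge0$.

Put $L=\lceil nK\rceil$, and draw $Z_0,\ldots,Z_L$ from $P_Y$, independently
of each other and of $X$. The $L+1$ events
\[
\{\delta(X,Z_i)<\delta(X,Z_j)\text{ for all }j\ne i\},\qquad i=0,\ldots,L,
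\]
are disjoint and equally likely, so each has probability at most $1/(L+1)$.
Condition the event with $i=0$ on $Z_1,\ldots,Z_L$. The pair $(X,Z_0)$ keeps
its distribution $P_X\times P_Y$, so for some values $z_1,\ldots,z_L$ the set
\[
B=\Bigl\{(x,y)\Bigm|\delta(x,y)<\min_{1\le j\le L}\delta(x,z_j)\Bigr\}
\]
has $(P_X\times P_Y)(B)\le1/(L+1)$. By Eq.~(\ref{eq:change}),
$P_{XY}(B)\le\eta_n+1/n\to0$.

Now use the codebook
\[
C=\{z_1,\ldots,z_L\}\cup\{x\mid P_X(x)>1/K\}.
\]
A sequence $x\in C$ is reproduced as itself, and any other $x$ as a point
$c\in C$ minimizing $\delta(x,c)$. We check the three conditions.

First, $M_n=|C|\le L+K\le2\lceil n\exp(nR)\rceil$ and $R\ge0$, which gives
Eq.~(\ref{eq:rate}).

Second, $\delta(X,\hat X)\le\min_j\delta(X,z_j)$ always holds, because
$\delta\ge0$ and $\delta(x,x)=0$. Hence $\delta(X,\hat X)\le\delta(X,Y)$
unless $(X,Y)\in B$. For every $\alpha>D$ we obtain
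\[
\Pr[\delta(X,\hat X)>n\alpha]\le\Pr[\delta(X,Y)>n\alpha]+P_{XY}(B)\to0,
\]
which gives Eq.~(\ref{eq:dist}).

Third,
\[
\sigma(P_{\hat X},P_X)\le\Pr[X\notin C]\le\Pr[P_X(X)\le1/K].
\]
The limit superior of the right side is $F_{\mathbf{X}}(R)\le S$, which gives
Eq.~(\ref{eq:perc}). Therefore $(R,D,S)$ is achievable, and $R(D,S)\le R^*$.
\rule{1ex}{1ex}

\medskip
To see what has been saved, recall the classical proof of the direct half of
the rate-distortion theorem. It fixes a radius, and writes the probability
of missing the ball as an $L$-th power. It bounds the probability of the
ball from below by a change of measure, and applies the inequality
$(1-ab)^L\le1-a+e^{-bL}$ for $a,b\in[0,1]$. Finally it lets the normalized
radius decrease to $D$ by a diagonal argument. Of these steps only the change
of measure remains above. No diagonal argument is needed, because one
codebook serves every $\alpha$. Unlike \cite{ef1,ef2}, we need no randomized
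tie-breaking or quantile function, because ties only make our $L+1$ events
smaller. Unlike \cite{le,la}, we need no auxiliary process and no bound on a
selected index. The price is an error term $K/(L+1)$ in place of $e^{-L/K}$,
which does not affect the rate.

\section{Example with a mixed information source}
We revisit the example of \cite[Section 3]{matsumoto}, where the ranges of
$S$ need a correction. Take logarithms to base $2$, and let $h$ be the binary
entropy function. Let $\mathcal{X}=\{0,1\}$, let $\delta_n$ be the Hamming
distance, and assume $0\le D\le1/2$ and $S\ge0$. The source is the equal
mixture of two i.i.d.\ sources, which emit $1$ with probability $1/2$ and
$3/4$ respectively.

If $x$ has a fraction $u$ of ones, then
\[
-\frac1n\log P_{X^n}(x)=\min\{1,\,2-u\log3\}+O(1/n).
\]
By the law of large numbers, this tends in probability to $1$ under the first
component and to $h(1/4)$ under the second. Thus $F_{\mathbf{X}}(R)$ equals
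$1$ for $R<h(1/4)$, equals $1/2$ for $h(1/4)<R<1$, and equals $0$ for $R>1$.
Its values at the two jumps do not affect Eq.~(\ref{eq:main}).

The first term in Eq.~(\ref{eq:main}) is $1-h(D)$. For the upper bound, pass
$X^n$ through a binary symmetric channel $W$ with crossover probability $D$.
The output $Y^n$ has $P_{Y^n}\ge2^{-n-1}$ everywhere, so
$\rho_n\le2^{n+1}W^n(Y^n|X^n)$. The law of large numbers then gives
Eq.~(\ref{eq:test}) and $\overline{I}(\mathbf{X};\mathbf{Y})\le1-h(D)$.

For the lower bound, Theorem~\ref{thm:main} identifies the first term with
$R(D,1)\ge0$, which settles $D=1/2$. Let $D<\alpha<1/2$, and take codes
achieving $(R,D,1)$. Since $P_{X^n}\ge2^{-n-1}$ everywhere, the Hamming balls
of radius $n\alpha$ around the codewords cover a fraction $1-o(1)$ of
$\{0,1\}^n$. Each ball has at most $2^{nh(\alpha)}$ points, so
$R\ge1-h(\alpha)$, and we let $\alpha$ decrease to $D$.

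Combining the two terms, we obtain
\[
R(D,S)=
\begin{cases}
1&\text{if }0\le S<1/2,\\
\max\{h(1/4),\,1-h(D)\}&\text{if }1/2\le S<1,\\
1-h(D)&\text{if }S\ge1.
\end{cases}
\]
The arXiv version of \cite{matsumoto} places the two transitions at $S=0$ and
$S=1/2$. This discrepancy is confined to the example and does not affect the
theorem.

\end{document}
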